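# Last-iterate Convergence Rates for Regret Matching⁺ without Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret Matching⁺ (RM⁺) underlies most practical solvers for large zero-sum games. Its two stabilized forms, Extragradient RM⁺ (ExRM⁺) and Smooth Predictive RM⁺ (SPRM⁺), converge in the last iterate, but no rate is known. Existing rates concern the average or the best iterate, or require restarts.

We prove that both algorithms converge *linearly in every matrix game*, without restarts, uniqueness or nondegeneracy, throughout the step-size ranges of the known asymptotic results. The rate is explicit and implies polynomial smoothed complexity. The result extends to bilinear games over any polytopes, including extensive-form games. We also prove a polynomial last-iterate rate that is *uniform over all payoff matrices* of a given size, with an exponent that depends on the size. Finally, we obtain linear convergence for counterfactual regret minimization built on either algorithm, in games with trembles. The proofs carry the error-bound method of Wei et al. (2021) over to a non-monotone operator by measuring the distance to each solution in a norm chosen by that solution.

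## 1 Introduction

Regret matching (Hart and Mas-Colell, 2000) stores a vector of cumulative regrets and plays its normalized positive part. The variant RM⁺ (Tammelin, 2014) and its predictive version (Farina et al., 2021) are the usual local learners in counterfactual regret minimization (CFR; Zinkevich et al., 2007). Their guarantees concern averaged strategies, and the strategies actually played can fail to converge.

Farina et al. (2023) stabilized RM⁺ by keeping the regret vector away from the origin, which gives ExRM⁺ and SPRM⁺. Cai et al. (2025) proved that both converge asymptotically in matrix games, that their best iterate has duality gap $O(1/\sqrt t)$, and that restarted versions converge linearly. The rate of the last iterate of the original algorithms was left open.

The difficulty is that the regret operator is not monotone. Each equilibrium is represented by many pairs of regret vectors, since either player can rescale their vector without changing their strategy. The usual argument shows that the Euclidean distance to such a pair decreases only when the two scales agree, and they need not agree in the limit.

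We resolve the problem using the method that Wei et al. (2021) developed for optimistic gradient descent ascent (OGDA). That method retains the negative movement terms in a one-step regret bound, and then uses an error bound to show that they are a fixed fraction of the potential. Our main new ingredient is the potential. We divide each player's squared distance by the scale of the comparator, and then minimize over both the equilibrium and the two scales. This gives three results.

- **Linear convergence** (Theorem 6 and Corollary 7). The result holds for every bilinear game over polytopes, from every initial point.
- **A uniform polynomial rate** (Theorem 9). This bound contains no condition number of the game. Its exponent is very small, and we do not determine whether $O(1/\sqrt t)$ holds.
- **Linear convergence of CFR** (Theorem 10). Here we require that no player's equilibrium strategy rules out one of their own information sets, which is automatic with trembles.

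## 2 Related Work

**Regret matching.** The closest work is Cai et al. (2025), whose restarted algorithms also rely on the error bound of Wei et al. (2021). Meng et al. (2025) extend asymptotic convergence of smooth RM⁺ variants to wider classes of games. Chakrabarti et al. (2024) define an analogue of SPRM⁺ on the sequence-form polytope, called Smooth PTB⁺, and prove an $O(1/t)$ rate for its average iterate.

**Scale-invariant variants.** Zhang et al. (2025) introduce a different family of RM⁺ algorithms that need no step size, and Sullins and Kash (2026) give best-iterate rates for its single-call members. For the extragradient member, Li and Huang (2026a) prove last-iterate convergence in every matrix game, and a linear rate under a spectral condition on the limiting step size. Li and Huang (2026b) treat a single-call variant. The algorithms we study have a step size, but our guarantees assume nothing about the limit.

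**Error bounds and weighted norms.** Linear convergence from error bounds goes back at least to Tseng (1995). Gilpin et al. (2012) use such a bound for matrix games, and Anagnostides and Sandholm (2024) give a smoothed analysis of its constant. Fixed player weights appear in the analysis of harmonic games (Legacci et al., 2024; Lazarsfeld et al., 2026), and comparator-dependent weights appear in the CFR decomposition. Our weights come from the redundant scales of the regret vectors and are re-optimized at each step.

**Uniform rates.** OGDA has a uniform $O(1/\sqrt t)$ last-iterate rate, by an argument that uses monotonicity (Cai et al., 2022). Optimistic multiplicative weights has no uniform last-iterate rate, even in $2\times2$ games (Cai et al., 2024). A uniform rate therefore does not follow from fast convergence on each instance.

## 3 Notations and Preliminaries

We study $\min_{x\in\mathcal P_1}\max_{y\in\mathcal P_2}f(x,y)$, where $\mathcal P_1\subset\mathbb R^M$ and $\mathcal P_2\subset\mathbb R^N$ are compact and convex and $f$ is convex-concave. Write $p=(p_1,p_2)=(x,y)$ and $\mathcal P=\mathcal P_1\times\mathcal P_2$. We assume that $G(p)=(\nabla_xf,-\nabla_yf)$ is Lipschitz. Unmarked norms are Euclidean for vectors and spectral for matrices, and $D$ is the diameter of $\mathcal P$.

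The duality gap and the residual are
$$\mathrm{gap}(p)=\max_{y'}f(x,y')-\min_{x'}f(x',y),\qquad r(p)=\sup_{q\in\mathcal P\setminus\{p\}}\frac{[\langle G(p),p-q\rangle]_+}{\|p-q\|}.$$
Convexity gives $\mathrm{gap}(p)\le D\,r(p)$. Let $\mathcal P^\delta=\{p\in\mathcal P:\mathrm{gap}(p)\le\delta\}$, so that $\mathcal P^0$ is the set of equilibria.

**The regret operator.** We assume there are vectors $e_i$ with $\langle e_i,p_i\rangle=1$ on $\mathcal P_i$. For a simplex, $e_i=\mathbf 1$. For a sequence-form polytope, $e_i$ selects the empty sequence. Any other set can be given this form by appending a constant coordinate.

Regret vectors lie in $\mathcal Z=\mathcal Z_1\times\mathcal Z_2$, where $\mathcal Z_i=\{sp_i:s\ge1,\ p_i\in\mathcal P_i\}$ is closed and convex. A point $z\in\mathcal Z$ has *scales* $s_i(z)=\langle e_i,z_i\rangle\ge 1$ and *strategy* $\pi(z)=(z_1/s_1(z),\,z_2/s_2(z))$. The regret operator is
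$$F_i(z)=G_i(p)-\langle G_i(p),p_i\rangle e_i,\qquad p=\pi(z).$$
Since $\langle F_i(z),z_i\rangle=0$, every $u\in\mathcal Z$ with $q=\pi(u)$ satisfies
$$\langle F_i(z),z_i-u_i\rangle=s_i(u)\,\langle G_i(p),p_i-q_i\rangle.\tag{1}$$

**Local norms.** Each $u\in\mathcal Z$ defines a norm
$$\|v\|_u^2=\frac{\|v_1\|^2}{s_1(u)}+\frac{\|v_2\|^2}{s_2(u)}\le\|v\|^2.$$
Let $E=\max_i\|e_i\|$ and $\chi=\max_i\max_{p_i\in\mathcal P_i}\|e_i\|\|p_i\|$. Let $L$ be $\chi$ times a Lipschitz constant of $F$ on $\mathcal P$.

**Lemma 1.** *For all $z,z'\in\mathcal Z$,*
$$\|\pi(z)-\pi(z')\|\le\chi\|z-z'\|_z,\qquad \|F(z)-F(z')\|\le L\|z-z'\|_z.$$
*In a matrix game, that is, $f=x^\top Ay$ over simplices, put $d=\max\{M,N\}$. Then $E=\chi=\sqrt d$, and one can take $L=2d\|A\|$.*

**ExRM⁺ and SPRM⁺.** From any $\hat z_1,z_0\in\mathcal Z$, both algorithms compute
$$z_t=\Pi_{\mathcal Z}\big(\hat z_t-\eta F(\bar z_t)\big),\qquad \hat z_{t+1}=\Pi_{\mathcal Z}\big(\hat z_t-\eta F(z_t)\big),\tag{2}$$
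where $\Pi_{\mathcal Z}$ is the Euclidean projection. ExRM⁺ takes $\bar z_t=\hat z_t$, and SPRM⁺ takes $\bar z_t=z_{t-1}$. The strategies are $p_t=\pi(z_t)$ and $\hat p_t=\pi(\hat z_t)$. A *standard start* means $z_0=\hat z_1\in\mathcal P$. On sequence-form polytopes, SPRM⁺ is the Smooth PTB⁺ update with its threshold rescaled to one.

Throughout, we assume
$$0<\eta L\le\sqrt{2/3}\ \text{ for ExRM}^+,\qquad 0<\eta L\le 1/4\ \text{ for SPRM}^+.\tag{3}$$
In matrix games this contains the ranges of Cai et al. (2025), which are $\eta<1/L_F$ and $\eta\le1/(8L_F)$ respectively, with $L_F=\sqrt6\,d\|A\|$.

The standard one-step regret bound holds for each player separately. Appendix A proves it together with Lemma 1.

**Lemma 2.** *For each player $i$ and each $u_i\in\mathcal Z_i$,*
$$\begin{aligned}2\eta\langle F_i(z_t),z_{t,i}-u_i\rangle\le{}&\|\hat z_{t,i}-u_i\|^2-\|\hat z_{t+1,i}-u_i\|^2-\|\hat z_{t+1,i}-z_{t,i}\|^2-\|z_{t,i}-\hat z_{t,i}\|^2\\&+2\eta\langle F_i(z_t)-F_i(\bar z_t),\,z_{t,i}-\hat z_{t+1,i}\rangle.\end{aligned}$$

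## 4 Linear Convergence Results

For OGDA, one adds the two players' inequalities and observes that the left side is nonnegative at an equilibrium. That step fails here. In matching pennies, let $u=(a_1x^*,a_2y^*)$ represent the equilibrium. Then (1) gives
$$\langle F(z),z-u\rangle=(a_1-a_2)\,x^\top Ay,$$
which takes both signs arbitrarily close to $u$ unless $a_1=a_2$.

Equation (1) also suggests the remedy, which is to divide player $i$'s inequality by $s_i(u)$ before adding. Define
$$\Theta_t(u)=\|\hat z_t-u\|_u^2+\tfrac3{10}\|\hat z_t-\bar z_t\|_u^2,\qquad \zeta_t(u)=\|\hat z_{t+1}-z_t\|_u^2+\|z_t-\hat z_t\|_u^2,$$
and write $\zeta_t$ for the second quantity in the Euclidean norm.

Unequal weights would normally force a smaller step size. By Lemma 1, however, a player with a large scale has a correspondingly small effect on $F$. The weights therefore cost only a constant factor, provided that the scales of $u$ do not much exceed the current scales.

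**Lemma 3.** *If $u\in\mathcal Z$ satisfies $s_i(u)\le\frac65s_i(\hat z_t)$ for both players, then*
$$\Theta_{t+1}(u)\le\Theta_t(u)-\tfrac1{10}\zeta_t(u)+2\eta\,\mathrm{gap}(\pi(u)).$$

The hypothesis always holds for $u\in\mathcal P^0$, whose scales equal one. Put
$$R^2=\mathrm{dist}^2(\hat z_1,\mathcal P^0)+\|\hat z_1-\bar z_1\|^2,\qquad S=1+ER.$$
Taking $u$ to be the equilibrium nearest to $\hat z_1$ and telescoping gives $\|\hat z_t-u\|\le R$ and
$$\sum_{t\ge1}\zeta_t\le10R^2,\qquad s_i(\hat z_t)\le S\quad\text{for all }t.\tag{4}$$

Next, the movement of the regret vectors bounds the residual of the original game. This is the counterpart of Lemma 4 of Wei et al. (2021), and related estimates underlie the known best-iterate rates.

**Lemma 4.** *For all $t\ge1$, we have $\eta^2r(\hat p_{t+1})^2\le5\zeta_t$.*

Our potential is
$$\Theta_t^\delta=\min\{\Theta_t(u):u\in\mathcal Z,\ \pi(u)\in\mathcal P^\delta\}.$$
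The minimum exists because $\Theta_t(u)$ is continuous and tends to infinity with either scale of $u$. This section uses $\delta=0$, and Section 5 uses $\delta>0$. Once the potential is small, its minimizer automatically satisfies the hypothesis of Lemma 3.

**Lemma 5.** *Let $\delta\ge0$ and $\rho=1/(36E^2)$.*

*(a) For all $t\ge 1$, we have $\Theta^\delta_{t+1}\le S\,\mathrm{dist}^2(\hat p_{t+1},\mathcal P^\delta)+\zeta_t$.*

*(b) If $\Theta_t^\delta\le\rho$, then*
$$\Theta_{t+1}^\delta\le\Theta_t^\delta-\frac{\zeta_t}{12S}+2\eta\delta,\qquad \mathrm{dist}^2(p_t,\mathcal P^\delta)\le22\chi^2\big(\Theta_t^\delta+2\eta\delta\big).$$

To close the recursion we need an error bound for the game only, and none for $F$.

**Definition 1** (SP-MS; Wei et al., 2021). The game satisfies saddle-point metric subregularity with parameters $C>0$ and $\beta\ge0$ if $r(p)\ge C\,\mathrm{dist}(p,\mathcal P^0)^{1+\beta}$ for all $p\in\mathcal P$.

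Theorems 5 and 6 of Wei et al. (2021) establish this condition with $\beta=0$ for every bilinear game over polytopes and every strongly-convex-strongly-concave game.

**Theorem 6.** *Run ExRM⁺ or SPRM⁺ under (3), from any initial point, on a game satisfying SP-MS. If $\beta=0$, set*
$$K=1+\frac{5S}{\eta^2C^2},\qquad T_0=1+\lfloor360E^2R^2K\rfloor.$$
*Then for every $t>T_0$,*
$$\mathrm{dist}^2(p_t,\mathcal P^0)\le\frac{\chi^2}{E^2}\Big(1+\frac1{12SK}\Big)^{-(t-T_0-1)}.$$
*Moreover, $p_t$ and $\hat p_t$ converge at a geometric rate to a single equilibrium. If $\beta>0$, then $\mathrm{dist}^2(p_t,\mathcal P^0)=O(t^{-1/\beta})$.*

**Corollary 7.** *Both algorithms converge linearly in every bilinear game over polytopes. This includes every matrix game, and the sequence form of every two-player zero-sum extensive-form game with perfect recall.*

*In a matrix game, let $0<\kappa\le\|A\|$ satisfy $\mathrm{gap}(p)\ge\kappa\,\mathrm{dist}(p,\mathcal P^0)$ on $\mathcal P$. With a standard start and $\eta=1/(8d\|A\|)$, all iterates are within distance $\varepsilon<1$ of $\mathcal P^0$ after*
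$$O\Big(\frac{d^3\|A\|^2}{\kappa^2}\Big(\sqrt d+\log\frac1\varepsilon\Big)\Big)$$
*iterations.*

The proofs are in Appendix B. The algorithms do not need to know $C$ or $\kappa$.

The explicit dependence on $\kappa$ gives a smoothed bound. Perturb each entry of a matrix in $[-1,1]^{M\times N}$ by an independent centered Gaussian of variance $\sigma^2\le1$. Anagnostides and Sandholm (2024, Theorem 1.4) show that one can take $1/\kappa\le\mathrm{poly}(M,N,1/\sigma)$ with probability $1-1/\mathrm{poly}(MN)$. Hence, with high probability, both algorithms reach accuracy $\varepsilon\le 1/2$ in $\mathrm{poly}(M,N,1/\sigma)\log(1/\varepsilon)$ iterations.

## 5 Uniform Convergence Results

The constant $C$ can be arbitrarily small among games of one size, so Theorem 6 alone gives no uniform guarantee. In this section we fix polytopes $\mathcal P_1,\mathcal P_2$ and consider all games $f=x^\top Ay$ with $\|A\|\le1$.

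The idea is to replace the equilibria by approximate equilibria, at an accuracy adapted to the game. Every game has an accuracy, within a prescribed range, at which the error bound has a good constant. Let $k$ be the least positive integer with
$$2^k>\big(k(M+N+2)+1\big)^{MN},$$
so that $k=O(MN\log(M+N))$.

**Lemma 8.** *There is $\theta_0\in(0,1)$, depending only on the polytopes, with the following property. For every $A$ with $\|A\|\le1$ and every $\theta\in(0,\theta_0]$, some $\delta\in[\theta^{9^k},\theta^3]$ satisfies*
$$\mathrm{dist}(p,\mathcal P^\delta)\le D\,\delta^{-1/3}\,\mathrm{gap}(p)\qquad\text{for all }p\in\mathcal P.$$

With this bound, Lemma 5 removes a fraction of order $\delta^{2/3}$ of the potential in each step and adds only $O(\delta)$. Thus, once the potential reaches $O(\delta^{1/3})$, it stays there.

**Theorem 9.** *Fix polytopes $\mathcal P_1,\mathcal P_2$, vectors $e_1,e_2$, and a step size satisfying (3) for all $\|A\|\le1$. There is a constant $c$, depending only on these data, such that ExRM⁺ and SPRM⁺ satisfy*
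$$\mathrm{gap}(p_t)\le c\,t^{-\gamma},\qquad\gamma=\tfrac12\,9^{-k}=(M+N)^{-O(MN)},$$
*for every $A$ with $\|A\|\le1$, every standard start, and every $t\ge1$.*

Appendix C contains both proofs. The theorem shows that the arbitrarily slow convergence found by Cai et al. (2024) for optimistic multiplicative weights cannot occur for these algorithms in any fixed dimension. We do not claim that $\gamma$ is sharp.

## 6 Convergence Results for CFR

Corollary 7 handles extensive-form games through a projection that involves the whole game tree. CFR instead runs one learner per information set. Our potential also applies to this decomposition.

Consider a two-player zero-sum game with perfect recall. At each information set $I$, let $\mathcal P_I$ be the set of action distributions with all entries at least $\epsilon\ge0$, which we assume is nonempty. The case $\epsilon=0$ is the original game, and $\epsilon>0$ is the game with trembles (Farina et al., 2017). Gaps and equilibria refer to $\mathcal P=\prod_I\mathcal P_I$.

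Let $G_I(p)$ be the vector of counterfactual losses at $I$. We run (2) with one block per information set and $e_I=\mathbf 1$, defining $F$, $L$ and the other quantities blockwise as in Section 3. This is CFR with ExRM⁺ or SPRM⁺ as the local learner.

Let $w_I(q)$ be the product of the probabilities that the owner of $I$ assigns, under $q$, to their own actions leading to $I$. Put
$$w=\min_{q\in\mathcal P^0}\min_Iw_I(q).$$

**Theorem 10.** *Suppose that $w>0$, as is always the case when $\epsilon>0$. If (3) holds with $L/\sqrt w$ in place of $L$, then the behavioral strategies $p_t$ converge at a geometric rate to an equilibrium.*

The proof is in Appendix D. It does not cover $w=0$, although Corollary 7 still applies to the sequence form of such games.

## A Proofs of Lemma 1 and Lemma 2

**Proof of Lemma 1.** Let $p=\pi(z)$ and $p'=\pi(z')$. The matrix $p'_ie_i^\top$ is a rank-one projection. A projection other than $0$ and $I$ has the same norm as its complement, so $\|I-p'_ie_i^\top\|\le\|p_i'\|\|e_i\|\le\chi$. Moreover,
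$$p_i-p'_i=\frac{(I-p'_ie_i^\top)(z_i-z'_i)}{s_i(z)}.$$
Squaring, summing and using $s_i(z)^2\ge s_i(z)$ gives the first inequality. The second follows because $F(z)=F(\pi(z))$.

In a matrix game,
$$F_1(p)-F_1(p')=(I-\mathbf 1x^\top)A(y-y')-\langle x-x',Ay'\rangle\mathbf 1.$$
Its norm is at most $\sqrt d\,\|A\|(\|y-y'\|+\|x-x'\|)\le\sqrt{2d}\,\|A\|\|p-p'\|$. The same bound holds for $F_2$. Hence $F$ is $2\sqrt d\,\|A\|$-Lipschitz on $\mathcal P$. ∎

**Proof of Lemma 2.** The projection onto $\mathcal Z$ acts on each player separately. Omitting the index $i$, the optimality conditions of the two projections in (2) read
$$2\eta\langle F(z_t),\hat z_{t+1}-u\rangle\le\|\hat z_t-u\|^2-\|\hat z_{t+1}-u\|^2-\|\hat z_{t+1}-\hat z_t\|^2,$$
$$2\eta\langle F(\bar z_t),z_t-\hat z_{t+1}\rangle\le\|\hat z_{t+1}-\hat z_t\|^2-\|\hat z_{t+1}-z_t\|^2-\|z_t-\hat z_t\|^2.$$
Sum them and add $2\eta\langle F(z_t)-F(\bar z_t),z_t-\hat z_{t+1}\rangle$ to both sides. ∎

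## B Proofs of Lemmas 3–5, Theorem 6 and Corollary 7

**Proof of Lemma 3.** Write $q=\pi(u)=(x',y')$ and $p_t=(x_t,y_t)$. Divide the inequality of Lemma 2 by $s_i(u)$ and sum over the players. By (1) and convexity-concavity, the left side becomes
$$2\eta\langle G(p_t),p_t-q\rangle\ge2\eta\big(f(x_t,y')-f(x',y_t)\big)\ge-2\eta\,\mathrm{gap}(q).$$

Let $a=\|z_t-\hat z_t\|_u$, $b=\|\hat z_{t+1}-z_t\|_u$ and $\ell=\|\hat z_t-\bar z_t\|_u$. The hypothesis gives $\|v\|_{\hat z_t}^2\le\frac65\|v\|_u^2$ for all $v$. Applying Lemma 1 twice with base point $\hat z_t$, we get
$$\|F(z_t)-F(\bar z_t)\|_u\le\|F(z_t)-F(\hat z_t)\|+\|F(\hat z_t)-F(\bar z_t)\|\le\sqrt{6/5}\,L\,(a+\ell).$$
Put $\lambda=\sqrt{6/5}\,\eta L$. The Cauchy–Schwarz inequality for $\|\cdot\|_u$ now yields
$$\|\hat z_{t+1}-u\|_u^2\le\|\hat z_t-u\|_u^2-a^2-b^2+2\lambda(a+\ell)b+2\eta\,\mathrm{gap}(q).$$

For ExRM⁺, the second term of $\Theta_t(u)$ vanishes at all times, so $\ell=0$. Also $\lambda\le\sqrt{4/5}<\frac9{10}$. The claim follows from $2ab\le a^2+b^2$.

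For SPRM⁺, we have $\lambda<\frac3{10}$, so $2\lambda(a+\ell)b\le\frac3{10}(a^2+\ell^2+2b^2)$. Since $\bar z_{t+1}=z_t$, adding $\frac3{10}b^2$ to both sides gives
$$\Theta_{t+1}(u)\le\Theta_t(u)-\tfrac7{10}a^2-\tfrac1{10}b^2+2\eta\,\mathrm{gap}(q).\qquad∎$$

**Proof of Lemma 4.** Let $v=\hat z_{t+1}-\hat z_t+\eta\big(F(z_t)-F(\hat z_{t+1})\big)$. The optimality condition for $\hat z_{t+1}$ says that
$$\eta\langle F_i(\hat z_{t+1}),\hat z_{t+1,i}-u_i\rangle\le\langle v_i,u_i-\hat z_{t+1,i}\rangle\qquad\text{for all }u_i\in\mathcal Z_i.$$
Given $q\in\mathcal P$, choose $u_i=s_i(\hat z_{t+1})q_i$. Divide by $s_i(\hat z_{t+1})$, apply (1) and sum over $i$. This gives
$$\eta\langle G(\hat p_{t+1}),\hat p_{t+1}-q\rangle\le\langle v,q-\hat p_{t+1}\rangle,$$
so $\eta\,r(\hat p_{t+1})\le\|v\|$. By Lemma 1 and $\eta L\le1$,
$$\|v\|\le\|z_t-\hat z_t\|+2\|\hat z_{t+1}-z_t\|\le\sqrt{5\zeta_t}.\qquad∎$$

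**Proof of Lemma 5.** (a) Let $q$ be the point of $\mathcal P^\delta$ nearest to $\hat p_{t+1}$, and take $u_i=s_i(\hat z_{t+1})q_i$. By (4),
$$\|\hat z_{t+1}-u\|_u^2=\sum_is_i(\hat z_{t+1})\|\hat p_{t+1,i}-q_i\|^2\le S\|\hat p_{t+1}-q\|^2.$$
The other term of $\Theta_{t+1}(u)$ is at most $\zeta_t$.

(b) Let $u$ attain $\Theta_t^\delta$. Then
$$|s_i(\hat z_t)-s_i(u)|\le E\|\hat z_{t,i}-u_i\|\le E\sqrt{\rho\,s_i(u)}\le s_i(u)/6.$$
Hence $s_i(u)\le\frac65s_i(\hat z_t)\le\frac65S$. Lemma 3 therefore applies, and $\zeta_t(u)\ge5\zeta_t/(6S)$. The first inequality follows from $\Theta_{t+1}^\delta\le\Theta_{t+1}(u)$.

Since $\Theta_{t+1}(u)\ge0$, Lemma 3 also gives $\zeta_t(u)\le10(\Theta_t^\delta+2\eta\delta)$. Thus
$$\|z_t-u\|_u^2\le2\Theta_t^\delta+2\zeta_t(u)\le22(\Theta_t^\delta+2\eta\delta).$$
Lemma 1 with base point $u$ gives the second inequality. ∎

**Proof of Theorem 6.** Write $\Theta_t=\Theta_t^0$, and first let $\beta=0$. Lemma 5(a), SP-MS and Lemma 4 give
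$$\Theta_{t+1}\le K\zeta_t\qquad\text{for all }t\ge1.\tag{5}$$
By (4), some $\tau\le T_0$ has $\zeta_\tau\le10R^2/T_0\le\rho/K$. Hence $\Theta_{\tau+1}\le\rho$.

Whenever $\Theta_t\le\rho$, Lemma 5(b) and (5) give
$$\Theta_{t+1}\le\Theta_t-\frac{\Theta_{t+1}}{12SK}.$$
By induction, $\Theta_t\le\rho\,(1+\frac1{12SK})^{-(t-\tau-1)}$ for all $t>\tau$. The stated bound follows from Lemma 5(b) and $22\rho\le1/E^2$.

For $t>\tau$ we also have $\zeta_t\le12S\Theta_t$. Thus $\|\hat z_{t+1}-\hat z_t\|$ and $\|z_t-\hat z_t\|$ decay geometrically, and both sequences converge geometrically to one point of $\mathcal Z$. By Lemma 1 their strategies converge geometrically as well. The limit lies in the closed set $\mathcal P^0$.

Now let $\beta>0$. The same three ingredients, together with $\zeta_t\le10R^2$, give
$$\Theta_{t+1}\le S\Big(\frac{5\zeta_t}{\eta^2C^2}\Big)^{1/(1+\beta)}+\zeta_t\le K'\zeta_t^{1/(1+\beta)}$$
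for a constant $K'$. Since $\zeta_t\to0$, we have $\Theta_t\le\rho$ for all large $t$. For those $t$, Lemma 5(b) gives $\Theta_{t+1}\le\Theta_t-c\,\Theta_{t+1}^{1+\beta}$ for some $c>0$. Decrease $c$ so that $c(1+\beta)\rho^\beta\le1$.

Lemma 12 of Wei et al. (2021) states that a nonnegative sequence with $B_{t+1}\le B_t-cB_{t+1}^{1+\beta}$ and $c(1+\beta)B_1^\beta\le1$ satisfies
$$B_t\le\max\{B_1,(2/(c\beta))^{1/\beta}\}\,t^{-1/\beta}.$$
Apply it to the tail of $(\Theta_t)$ and use Lemma 5(b). ∎

**Proof of Corollary 7.** Bilinear games over polytopes satisfy SP-MS with $\beta=0$, which gives the first statement.

In a matrix game with a standard start, $R\le D\le2$ and $S\le3\sqrt d$. Since $\mathrm{gap}\le D\,r$, we can take $C=\kappa/2$. With the given step size,
$$K=O\big(d^{5/2}\|A\|^2/\kappa^2\big),\qquad T_0=O(dK),\qquad SK=O(\sqrt d\,K).$$
Theorem 6 reaches accuracy $\varepsilon$ after $O(T_0+SK\log(1/\varepsilon))$ iterations. ∎

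## C Proofs of Lemma 8 and Theorem 9

The proof of Lemma 8 uses the fact that numbers at doubly exponentially separated scales cannot satisfy a fixed low-degree relation. This device is familiar from algebraic complexity (Strassen, 1974).

**Proof of Lemma 8.** Fix linear descriptions of $\mathcal P_1$ and $\mathcal P_2$, and let $B=1+\max_{(x,y)\in\mathcal P}\|x\|\|y\|$. Let $\mathcal Q_A\subset\mathbb R^{M+N+2}$ be the polytope of points $(x,y,a,b)$ with $(x,y)\in\mathcal P$ and
$$x^\top Ay'\le a\le B,\qquad -B\le b\le x'^\top Ay$$
for all vertices $x'$ of $\mathcal P_1$ and $y'$ of $\mathcal P_2$. Call $a-b$ the *height* of the point. The height is at least $\mathrm{gap}(x,y)\ge0$, and every $p\in\mathcal P$ extends to a point of height exactly $\mathrm{gap}(p)$.

Each vertex of $\mathcal Q_A$ is the unique solution of $M+N+2$ tight constraints, whose coefficients are affine in $A$. By Cramer's rule, its height is $P(A)/Q(A)$ with $Q(A)\ne0$, where $P$ and $Q$ are polynomials of degree at most $M+N+2$. The pair $(P,Q)$ belongs to a finite list that does not depend on $A$.

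**Claim 1.** *There is $\theta_0\in(0,1)$, independent of $A$, such that no $\mathcal Q_A$ has positive vertex heights $h_1,\dots,h_k$ with $h_1\le\theta_0$ and $h_{i+1}\le h_i^3$ for all $i<k$.*

Take any $k$-tuple of pairs $(P_i,Q_i)$ from the list. The $2^k$ polynomials
$$\prod_{i\in J}P_i\prod_{i\notin J}Q_i,\qquad J\subseteq\{1,\dots,k\},$$
have degree at most $k(M+N+2)$ in $MN$ variables. By the choice of $k$, they are linearly dependent. Fix one nontrivial dependence $(c_J)$ for each tuple. There are finitely many tuples, so we can choose $\theta_0$ such that, in each dependence, every nonzero coefficient satisfies
$$|c_J|>\sqrt{\theta_0}\sum_{J'}|c_{J'}|.$$

Suppose that heights as in the claim exist, with $h_i=P_i(A)/Q_i(A)$. Evaluating the corresponding dependence at $A$ and dividing by $\prod_iQ_i(A)$ gives
$$\sum_Jc_Jh^J=0,\qquad h^J=\prod_{i\in J}h_i.$$
Order the subsets by the value of $\sum_{i\in J}2^i$, and let $J$ be the first with $c_J\ne0$. If $J'$ comes later, then the largest element $i$ of the symmetric difference belongs to $J'$. Since $h_j\ge h_i^{3^{j-i}}$ for $j<i$,
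$$\frac{h^{J'}}{h^J}\le\frac{h_i}{h_1\cdots h_{i-1}}\le\sqrt{h_i}\le\sqrt{\theta_0}.$$
Hence $|c_J|\le\sqrt{\theta_0}\sum_{J'}|c_{J'}|$, a contradiction.

**Claim 2.** *For every $A$ and $\theta\le\theta_0$, there is $\delta\in[\theta^{9^k},\theta^3]$ such that no vertex height lies in $(\delta,\delta^{1/3}]$.*

Consider the intervals $I_j=(\theta^{3^{j+1}},\theta^{3^j}]$ for $0\le j\le2k-2$. If each contained a vertex height, we could choose $h_i\in I_{2i-2}$ for $i=1,\dots,k$. Then $h_1\le\theta_0$ and $h_{i+1}\le\theta^{3^{2i}}<h_i^3$, contradicting Claim 1. So some $I_j$ contains no vertex height, and we take $\delta=\theta^{3^{j+1}}$.

To finish, extend $p$ to a point of $\mathcal Q_A$ of height $\mathrm{gap}(p)$, and write that point as a convex combination of vertices. Let $\omega$ be the total weight on vertices of height greater than $\delta$. By Claim 2 those heights exceed $\delta^{1/3}$. All heights are nonnegative, so
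$$\omega\le\delta^{-1/3}\,\mathrm{gap}(p).$$
If $\omega<1$, discard those vertices and renormalize. The strategy part of the resulting point lies in $\mathcal P^\delta$ and is within $\omega D$ of $p$. If $\omega=1$, then $\mathrm{dist}(p,\mathcal P^\delta)\le\omega D$ holds trivially. ∎

**Proof of Theorem 9.** All implied constants below depend only on the fixed data. For a standard start, $R\le D$ and $S\le1+ED$. The gap is uniformly bounded, so it suffices to consider times $T$ larger than a constant.

Put $\theta=T^{-9^{-k}}$, which is at most $\theta_0$ for large $T$. Lemma 8 supplies $\delta\in[1/T,\theta^3]$. Combining it with Lemma 5(a), the bound $\mathrm{gap}\le D\,r$, and Lemma 4 gives
$$\Theta_{t+1}^\delta\le K_\delta\zeta_t,\qquad K_\delta=1+\frac{5SD^4}{\eta^2\delta^{2/3}}.\tag{6}$$
Define
$$U=K_\delta\,\delta\,\max\{20D^2,\,24S\eta\}=O(\delta^{1/3})=O(\theta).$$
For large $T$ we have $U\le\rho$.

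By (4), some $\tau\le T-1$ has $\zeta_\tau\le10D^2/(T-1)\le20D^2\delta$. Hence $\Theta_{\tau+1}^\delta\le U$. Whenever $\Theta_t^\delta\le U$, Lemma 5(b) and (6) give
$$\Big(1+\frac1{12SK_\delta}\Big)\Theta_{t+1}^\delta\le U+2\eta\delta\le\Big(1+\frac1{12SK_\delta}\Big)U.$$
By induction, $\Theta_T^\delta\le U$.

Lemma 5(b) now gives $\mathrm{dist}(p_T,\mathcal P^\delta)=O(\sqrt\theta)$. The gap is Lipschitz, uniformly over $\|A\|\le1$. Therefore
$$\mathrm{gap}(p_T)\le\delta+O(\sqrt\theta)=O(T^{-\gamma}).\qquad∎$$

## D Proof of Theorem 10

Write $p^{(1)},p^{(2)}$ for the two players' behavioral strategies, and $f$ for the expected loss of the first player. We use the standard identity behind CFR (Zinkevich et al., 2007), obtained by telescoping counterfactual values along each player's decision tree:
$$\sum_Iw_I(q)\langle G_I(p),p_I-q_I\rangle=f(p^{(1)},q^{(2)})-f(q^{(1)},p^{(2)}).\tag{7}$$

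**Claim 1.** *There is $C>0$ with $r(p)\ge C\,\mathrm{dist}(p,\mathcal P^0)$ for all $p\in\mathcal P$.*

The left side of (7) equals $\langle G(p),p-q'\rangle$, where $q'_I=p_I+w_I(q)(q_I-p_I)\in\mathcal P_I$. Maximizing over $q$ gives $\mathrm{gap}(p)\le D\,r(p)$.

In sequence form, the game is bilinear over polytopes. For every such game, the gap is at least a constant $\kappa>0$ times the distance to the equilibria (Wei et al., 2021, proof of Theorem 5). So some $q\in\mathcal P^0$ has its sequence form within $\mathrm{gap}(p)/\kappa$ of that of $p$. Now
$$w_I(q)(p_I-q_I)=\big(w_I(p)p_I-w_I(q)q_I\big)-\big(w_I(p)-w_I(q)\big)p_I,$$
and both differences on the right are differences of sequence-form coordinates. Hence $\|p_I-q_I\|\le2\,\mathrm{gap}(p)/(\kappa w)$ for every $I$, which proves the claim.

**Claim 2.** *For $u$ with $\pi(u)\in\mathcal P^0$, define $\Theta_t(u)$ and $\zeta_t(u)$ using the norm*
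$$\|v\|_{u,*}^2=\sum_I\frac{w_I(\pi(u))}{s_I(u)}\|v_I\|^2.$$
*Then Lemma 3 holds for these $u$, with its hypothesis imposed on every block.*

Lemmas 1, 2 and 4 hold for any number of blocks, with the same proofs. Multiply the inequality of Lemma 2 by $w_I(\pi(u))/s_I(u)$ and sum. The left side is nonnegative by (1) and (7). Since
$$w\|v\|_u^2\le\|v\|_{u,*}^2\le\|v\|_u^2,\tag{8}$$
the remaining estimates in the proof of Lemma 3 hold with $L/\sqrt w$ in place of $L$. The step-size assumption covers this change, which proves the claim.

Replace $R$ by $R/\sqrt w$, also in the definition of $S$. Claim 2 and (8) then give (4). Lemma 5(a) with $\delta=0$ still holds, by the upper bound in (8). Together with Claim 1 and Lemma 4, it gives $\Theta_{t+1}^0\le K\zeta_t$. In particular, $\Theta_t^0\to0$.

Once $\Theta_t^0\le w\rho$, its minimizer $u$ satisfies $\|\hat z_t-u\|_u^2\le\rho$. As in Lemma 5(b), this implies $s_I(u)\le\frac65s_I(\hat z_t)\le\frac65S$ for every $I$. Claim 2 and (8) then yield
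$$\Theta_{t+1}^0\le\Theta_t^0-\frac{w\,\zeta_t}{12S}\le\Theta_t^0-\frac{w}{12SK}\Theta_{t+1}^0.$$
Thus $\Theta_t^0$ and $\zeta_t$ decay geometrically, so $z_t$ and $\hat z_t$ converge geometrically to a common point. By Lemma 1, so do their strategies. Lemma 4 and Claim 1 show that the limit is an equilibrium. ∎
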